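# Lower Bounds for Extracting Redundancy-Aware Top-K Patterns

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Xin, Cheng, Yan and Han formulated the selection of $k$ significant and non-redundant patterns as the Maximal Marginal Significance (*MMS*) problem. When redundancy is derived from a metric, they obtained the performance bound $\log_2 k+O(1)$. They left open whether the usual greedy heuristic has a bound.

In this paper, we study how far these results can be improved. For metric redundancy, we show that the worst-case ratio of the greedy heuristic is $\Theta(\sqrt k)$, and that the ratio of their improved algorithm is $(\frac12+o(1))\log_2 k$. No selection rule that is monotone in significance has a better leading term, even with randomness and unlimited time. We then replace the metric by the exact overlap of the supporting transactions. When exactly $k$ patterns must be reported, the trivial ratio $k$ becomes essentially optimal: for any fixed $\epsilon>0$, a polynomial-time ratio of $k^{1-\epsilon}$ would give a constant-factor approximation for Densest $\kappa$-Subgraph.

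**Categories and Subject Descriptors:** H.2.8 [Database Management]: Data Mining

**General Terms:** Algorithms, Theory

**Keywords:** Pattern Extraction, Redundancy, Lower Bounds

## 1. INTRODUCTION

A pattern miner usually returns far more patterns than an application can use, and the best-scoring ones tend to repeat each other. Xin et al. [13] proposed to score a set of $k$ patterns by its total significance minus the weight of a maximum spanning tree of pairwise redundancies. *MMS* asks for a set of highest score.

They considered two algorithms. Their Algorithm 1 is the maximal marginal relevance heuristic of information retrieval [1]. They showed that it can overestimate its own progress, but did not determine its worst case. Their Algorithm 2 examines patterns in decreasing order of significance and has a logarithmic guarantee. That guarantee concerns a substitute for redundancy computed from a metric, which they introduced because the ideal measure is often unavailable.

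Three questions follow. How bad can the greedy heuristic be? Is the logarithm an artifact of the analysis, or a cost of preferring significant patterns? Does any guarantee survive when the ideal redundancy is known? The last case arises in their disk prefetch application, where the significance of a rule is a number of transactions and overlaps can be counted.

Table 1 gives our answers. Its first three rows are unconditional. To our knowledge, the best published hardness factor for metric *MMS* is 2, inherited from the case of equal significances [5].

**Table 1: Worst-case ratios for reporting exactly $k$ patterns**

| Redundancy | Method | Lower bound | Upper bound |
|---|---|---|---|
| metric | Algorithm 1 of [13] | $\sqrt k/28$ | $17\sqrt k$ |
| metric | Algorithm 2 of [13], precision $B\ge k$ | $(\frac12-o(1))\log_2 k$ | $(\frac12+o(1))\log_2 k$ |
| metric | best monotone rule, unlimited time | $(\frac12-o(1))\log_2 k$ | $(\frac12+o(1))\log_2 k$ |
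| exact overlap | best polynomial-time algorithm | $k^{1-\epsilon}$, unless Densest $\kappa$-Subgraph has a constant-factor approximation | $k$ |

Section 2 fixes the notation. Section 3 analyzes the greedy heuristic, Section 4 the logarithmic bound, and Section 5 exact redundancy. Sections 6 and 7 discuss earlier work and conclude. The remaining proofs are given in full in the Appendix.

## 2. PROBLEM FORMULATION

We first recall the model of [13], and then introduce a function used in the analysis. All logarithms are to base 2, and $k\ge2$.

### 2.1 Significance and Redundancy

Let $\mathcal P$ be a collection of at least $k$ patterns. Each pattern has a significance $S(p)>0$, and $s^*$ is the largest one. Each pair has a symmetric redundancy $R(p,q)\in[0,\min(S(p),S(q))]$. The relative significance is $S(p|q)=S(p)-R(p,q)$.

**Definition 1.** *(Metric Redundancy) Let $D:\mathcal P\times\mathcal P\to[0,1]$ be symmetric, vanish on the diagonal, and satisfy the triangle inequality. Set $R(p,q)=(1-D(p,q))\min(S(p),S(q))$.*

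Distinct patterns may be at distance 0, as happens with the Jaccard distance. Under Definition 1, writing $x_+=\max(x,0)$,

$$S(p|q)=(S(p)-S(q))_+ +D(p,q)\min(S(p),S(q))\ \ge\ S(p)D(p,q). \tag{1}$$

Equality holds when $S(p)\le S(q)$.

**Definition 2.** *(Exact Redundancy) Each pattern has an explicitly given set $TS(p)$ of transactions. Set $S(p)=|TS(p)|$ and $R(p,q)=|TS(p)\cap TS(q)|$, so that $S(p|q)=|TS(p)\setminus TS(q)|$.*

This is the ideal redundancy of [13, Definition 2] when the combined significance of two patterns is the number of transactions they cover.

### 2.2 Evaluating k Patterns

The marginal significance $G(P)$ of a nonempty set $P$ is $\sum_{p\in P}S(p)$ minus the maximum $R$-weight of a spanning tree of $P$. Equivalently, for any fixed root $\rho\in P$,

$$G(P)=\min_T\Big(S(\rho)+\sum_{p\in P\setminus\{\rho\}}S(p\,|\,\mathrm{parent}_T(p))\Big), \tag{2}$$

where $T$ ranges over the spanning trees of $P$.

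*MMS* asks for a set of exactly $k$ patterns maximizing $G$. We call the maximum $OPT$. The *ratio* of a method is the supremum, over instances with the given $k$, of $OPT$ divided by the expected value of its output.

By (2), $\max_{p\in P}S(p)\le G(P)\le\sum_{p\in P}S(p)$. Hence any $k$-set containing a most significant pattern is within a factor $k$ of $OPT$.

### 2.3 A Layered Evaluation Function

Assume metric redundancy. For nonempty $Q\subseteq\mathcal P$, let $\mathrm{st}(Q)$ be the least $D$-length of a tree whose vertices lie in $\mathcal P$ and include $Q$.

**Definition 3.** *(Layered Significance) Let $P_h=\{p\in P:S(p)>h\}$, and set*

$$H(P)=\int_0^{\max_{p\in P}S(p)}\big(1+\mathrm{st}(P_h)\big)\,dh.$$

Raising a significance never decreases $H$. We shall see that it can decrease $G$ by a logarithmic factor.

**Lemma 1.** *Under metric redundancy, $G(P)\ge H(P)$.*

*Proof.* See Appendix. ∎

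## 3. THE GREEDY ALGORITHM

Algorithm 1 starts with a most significant pattern $p_1$. At step $i$ it selects a remaining pattern $p_i$ of largest gain $\min_{j<i}S(p_i|p_j)$. The following example makes it select chains of patterns in which each new member makes the preceding one almost worthless.

**Example 1.** Let $m=\lceil\sqrt{k-1}\rceil$. There are three kinds of patterns.

- The root $\rho$ has significance $2m+1$.
- There are $k-1$ chain patterns, arranged in at most $m$ chains of length at most $m$. The $j$-th pattern of a chain has significance $m+j$ and distance $x_j=m/(m+j)^2\le1/4$ from $\rho$.
- There are $k$ isolated patterns, each with significance $2m$ and distance $1/(5m)$ from $\rho$.

We use the Jaccard distance. Let $TS(\rho)=U$, and give each chain and each isolated pattern a private list of further transactions. A pattern at distance $x$ from $\rho$ is supported by $U$ and the first $|U|x/(1-x)$ transactions of its list. Choose $|U|$ so that these numbers are integers.

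Two patterns at distances $x\ge x'$ from $\rho$ are then at distance at least $x$ if their lists differ. They are at distance $(x-x')/(1-x')$ if they share a list.

After $\rho$, the algorithm selects the chain patterns in nondecreasing order of index. To see this by induction, note that the presence of $\rho$ limits the gain of a chain pattern of index $j$ to $m/(m+j)$, and that of an isolated pattern to $2/5$. Let $p$ be a remaining chain pattern of least index $j$. By (1), $S(p|q)\ge m/(m+j)$ for every selected $q$ outside its chain, and $S(p|q)\ge1$ for every selected $q$ inside it. So $p$ has gain exactly $m/(m+j)\ge1/2$, which beats all larger indices and all isolated patterns.

To evaluate the output, attach the last pattern of each chain to $\rho$, at cost below 1. Attach every other chain pattern to its successor, at cost at most

$$\frac43(m+j)(x_j-x_{j+1})\le\frac43\cdot\frac{2m}{(m+j)^2}\le\frac3m.$$

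The output has value at most $(2m+1)+m+3m\le11\sqrt k$. By (1) and (2), the isolated patterns have value at least $2k/5$. ∎

In this example, even the traditional top-$k$ answer, which ignores redundancy, has value at least $2k/5$. Up to a constant factor, the example is the worst possible.

**Theorem 1.** *Under metric redundancy, the ratio of Algorithm 1 lies between $\sqrt k/28$ and $17\sqrt k$. The lower bound holds for Jaccard distances and for every way of breaking ties.*

*Proof.* See Appendix. ∎

## 4. THE LOGARITHMIC BOUND

Redundancy is metric throughout this section. We first sharpen the guarantee of Algorithm 2, and then give a matching lower bound for two general classes of methods.

### 4.1 A Sharper Analysis

Algorithm 2 has a precision parameter $B$ and runs *passes* with different thresholds. A pass repeatedly selects the most significant remaining pattern $p$. It then discards every $q$ for which $S(q|p)$, rounded down to a multiple of $s^*/B$, is at most the threshold. After a binary search, the algorithm reports $k$ of the patterns selected in one pass, including the first.

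By [13, Lemma 1], for the output $P$ there is a $d\ge0$ such that

$$S(p|p')\ge d\ \text{ for distinct }p,p'\in P,\qquad \min_{p\in P}S(q|p)\le3d+\frac{5s^*}{B}\ \text{ for all }q\in\mathcal P. \tag{3}$$

Let $\beta_k$ be the largest $\beta\ge0$ with $\beta\le\frac12\log k+2\log(4+2\beta)$. Then $\beta_k\ge1$, and $\beta_k=\frac12\log k+O(\log\log k)$ as $k\to\infty$.

The next lemma bounds the cost of the greedy online Steiner tree. A bound of order $\log k$ is due to Imase and Waxman [7]. We include a proof because we need the leading constant.

**Lemma 2.** *If $x_1,\dots,x_m\in Q$, with repetitions allowed and $m\le k$, then*

$$\sum_{i=2}^m\min_{j<i}D(x_i,x_j)\le\beta_k\,\mathrm{st}(Q).$$

**Lemma 3.** *Let $O$ be a set of $k$ patterns. If $\min_{p\in P}S(o|p)\le\Delta$ for every $o\in O$, then $G(O)\le\beta_kH(P)+3k\Delta$.*

*Proofs.* See Appendix. ∎

Taking $P=O$ and $\Delta=0$, and using Lemma 1, we obtain for every $k$-set $O$

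$$H(O)\le G(O)\le\beta_kH(O). \tag{4}$$

### 4.2 A Matching Example

The next example encodes in the significances the repeated bisection of an interval, familiar from online Steiner trees [7].

**Example 2.** Let $k$ be large. Put $\lambda=\log k$, $\eta=\lambda/k$ and $L=\lfloor\log(k/\lambda^2)\rfloor$. Patterns lie at sites $1,\dots,k$, and sites $i$ and $j$ are at distance $\min(1,\eta|i-j|)$. Let $v(i)$ be the largest power of two that divides $i$ and is at most $2^L$. Note that $\eta v(i)\le1/\lambda$.

A pattern at site $i$ is either *high*, with significance 1, or *low*, with significance

$$\ell_i=1-3/\lambda+2\eta v(i)<1.$$

Connecting high patterns in the order of their sites shows that

$$G(P)\le1+\lambda\quad\text{if all patterns of }P\text{ are high.} \tag{5}$$

Now let $O$ contain one low pattern $o_i$ at each site, and let $j\ne i$. If $v(j)\ge v(i)$, then $v(i)$ divides $i-j$, so $D(o_i,o_j)\ge\eta v(i)$. Otherwise $\ell_i-\ell_j\ge\eta v(i)$. In both cases (1) gives $S(o_i|o_j)\ge(1-3/\lambda)\eta v(i)$. The same lower bound holds for $S(o_i)$. Moreover,

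$$\sum_{i=1}^kv(i)=k+\sum_{t=1}^L2^{t-1}\lfloor k/2^t\rfloor\ge kL/2.$$

Hence, by (2),

$$G(O)\ge(\lambda-3)L/2. \tag{6}$$

Making each pattern of $O$ slightly more significant thus divides its value by about $\frac12\log k$. ∎

**Theorem 2.** *Under metric redundancy and for $B\ge k$, the ratio of Algorithm 2 is at least $\frac12\log k-\log\log k-O(1)$ and at most $\beta_k+24$.*

*Proof.* See Appendix. ∎

Asymptotically, the bound $6+10k/B+\log k$ of [13, Theorem 2] can therefore be halved, and no more.

### 4.3 Rules That Respect Significance

A *selection rule* maps each instance to a possibly random $k$-set. We place no limit on its running time.

**Definition 4.** *(Monotone and Consistent Rules) A rule is* monotone *if raising $S(p)$, with $D$ and all other significances fixed, never lowers the probability that $p$ is reported. It is* consistent *if, whenever it reports $p$, it also reports every $q$ with $D(p,q)=0$ and $S(q)>S(p)$.*

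Monotonicity says that a pattern is never penalized for a better score. It is also the standard condition for truthful allocation [11]. Consistency says that a pattern is never preferred to a more significant duplicate.

**Theorem 3.** *Under metric redundancy, every rule that is monotone or consistent has ratio at least $\frac12\log k-\log\log k-O(1)$. There is a deterministic exponential-time rule with both properties and ratio at most $\beta_k$.*

*Proof.* See Appendix. ∎

A method with a better leading term than Algorithm 2 must therefore give up both properties.

## 5. EXACT REDUNDANCY

Under Definition 2, relative significance still obeys the directed triangle inequality $S(p|r)\le S(p|q)+S(q|r)$. However, one pattern can now subsume many patterns that differ greatly from each other. We show that this rules out any substantial guarantee, under a standard hardness assumption.

*Densest $\kappa$-Subgraph* asks for $\kappa$ vertices of a graph that span as many edges as possible.

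**Theorem 4.** *Let $0<\epsilon<1$. Suppose that MMS with exact redundancy, reporting exactly $k$ patterns, has a deterministic polynomial-time algorithm with ratio at most $k^{1-\epsilon}$. Then Densest $\kappa$-Subgraph has a deterministic polynomial-time constant-factor approximation.*

*Proof.* See Appendix. ∎

Manurangsi [9] rules out such an approximation under Almost-ETH, the hypothesis that for no $\delta>0$ can $n$-variable 3SAT be solved in time $O(2^{n^{1-\delta}})$. Raghavendra and Steurer [12] rule it out under the Small Set Expansion Hypothesis, provided $\mathrm P\ne\mathrm{NP}$.

The reduction has one large pattern for each edge of the graph, and one small pattern for each set in a list of vertex sets. An edge subsumes the sets that it meets. The value of $k$ forces us to report a given number of edges, so a good solution concentrates them on few vertices. The following list turns a constant gap in the number of vertices into a nearly linear gap in the number of surviving small patterns.

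**Lemma 4.** *For every integer $A\ge4$ there is a constant $C\ge1$ with the following property. Given a sufficiently large $n$ and $1\le\kappa\le n$, one can compute, deterministically and in time polynomial in $n$, an integer $N\ge n^2$ and a list $Z_1,\dots,Z_m$ of subsets of $[n]$, repetitions allowed, with $m\le N^{A+2}$, such that:*

1. *every set of at most $\kappa$ elements of $[n]$ is disjoint from at least $N^{A+1}/2$ members of the list;*
2. *every set of at least $C\kappa$ elements of $[n]$ is disjoint from at most $N^4$ members.*

*Proof.* See Appendix. ∎

## 6. RELATED WORK

The closest work is [13], from which we take the model, both algorithms and property (3). Their three-pattern example identifies the asymmetry of relative significance as the weakness of the greedy heuristic. Example 1 builds on that observation.

With equal significances, metric *MMS* reduces to the remote spanning tree problem. Halldórsson et al. [5] proved that the greedy algorithm has ratio at most 4 for it, and that ratios below 2 are NP-hard. Theorem 1 shows that node weights change the behavior of this algorithm sharply. The first half of its proof adapts the pigeonhole argument for farthest-first traversal [4].

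For remote matching and remote pseudoforest, the logarithmic ratios of Chandra and Halldórsson [2] were later reduced to constants; see [8]. Theorem 3 identifies what a similar improvement must sacrifice for *MMS*. Fahrbach et al. [3] give approximation and hardness bounds for a different objective, which adds a utility to the minimum pairwise distance.

Under exact redundancy, $G$ is Hunter's upper bound on the size of a union [6]. The nearest hardness result we know is Manurangsi's $n^{1-\epsilon}$ bound for biclique problems [10], which uses small set expansion and a randomized graph product. The idea of amplifying a gap deterministically with linear-degree extractors and dispersers is Zuckerman's [14], and Lemma 4 relies on his construction.

## 7. CONCLUSIONS

For metric redundancy, we determined the ratio of the greedy heuristic up to a constant factor. We also determined the leading term for Algorithm 2 and for the best monotone or consistent rule. For exact redundancy, we showed that the exponent of the trivial ratio cannot be improved in polynomial time unless Densest $\kappa$-Subgraph has a constant-factor approximation.

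Two limits should be noted. Theorem 3 says nothing about rules that are neither monotone nor consistent. Theorem 4 uses the requirement of [13] that exactly $k$ patterns be reported, and does not cover the variant that allows fewer.

## 8. APPENDIX

**Proof of Lemma 1.**

Let $T$ be a spanning tree attaining $G(P)$. Suppose that the forest induced by $T$ on $P_h$ has $c_h$ components and total $D$-length $w_h$. We have

$$S(p)=\int_0^\infty\mathbf 1[p\in P_h]\,dh,\qquad R(p,q)=(1-D(p,q))\int_0^\infty\mathbf 1[p,q\in P_h]\,dh.$$

In a forest, the number of vertices minus the number of edges is the number of components. Hence $G(P)=\int_0^\infty(c_h+w_h)\,dh$. When $P_h$ is nonempty, its components can be joined by $c_h-1$ edges of length at most 1. So $1+\mathrm{st}(P_h)\le c_h+w_h$. ∎

**Proof of Theorem 1.**

Example 1 gives the lower bound. For the upper bound, scale so that $s^*=1$. Let $P=\{p_1,\dots,p_k\}$ be the output, and let $1\ge g_2\ge\dots\ge g_k$ be the gains.

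*Bounding the optimum by the gains.* List an optimal set as $o_1,\dots,o_k$ in nonincreasing order of significance, and put $c_t=\min_{u<t}S(o_t|o_u)$ for $t\ge2$. Fix $i\ge2$. By the greedy choice, each pattern $q$ can be assigned to some $p\in\{p_1,\dots,p_{i-1}\}$ with $S(q|p)\le g_i$. If $u<t$ and both $o_u$ and $o_t$ are assigned to $p$, then (1) gives

$$c_t\le S(o_t)D(o_t,o_u)\le S(o_t)D(o_t,p)+S(o_u)D(o_u,p)\le2g_i.$$

At most $i-1$ optimal patterns come first in their class, and $o_1$ is one of them. So the $(i-1)$-th largest of $c_2,\dots,c_k$ is at most $2g_i$. By (2), $OPT\le1+2\sum_{i=2}^kg_i$.

*Bounding the gains by the output.* Fix $i$ with $g=g_i>0$. The patterns $p_1,\dots,p_i$ have significance at least $g$, and $S(p_b|p_a)\ge g$ whenever $a<b\le i$. Cover $(0,1]$ by $\lceil2/g\rceil\le3/g$ intervals of length $g/2$. One interval contains the significances of $m\ge ig/3$ of these patterns. Let $h_0\ge g$ be the least of those significances.

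By (1), the distance $D$ between any two of the $m$ patterns satisfies $g\le g/2+\frac32h_0D$. Thus $D\ge g/(3h_0)$. For $h<h_0$, all $m$ patterns lie in $P_h$. Walking around a tree that contains them shows that $\mathrm{st}(P_h)\ge(m-1)g/(6h_0)$. By Lemma 1,

$$G(P)\ge1+(m-1)g/6\ge mg/6\ge ig^2/18.$$

Hence $g_i\le\sqrt{18G(P)/i}$ for every $i\ge2$. Since $G(P)\ge1$,

$$OPT\le1+2\sqrt{18G(P)}\,(2\sqrt k-2)\le17\sqrt{k\,G(P)}\le17\sqrt k\,G(P).\qquad∎$$

**Proof of Lemma 2.**

Let $w=\mathrm{st}(Q)$. We may assume $w>0$. Regard an optimal tree as a continuous tree $T$ of total length $w$, with path distance $d_T\ge D$. Put $\tau=w/k$.

For $i\ge2$, let $r_i=\min_{j<i}d_T(x_i,x_j)$. Let $u_i$ be the distance from $x_i$ to the subtree spanned by $x_1,\dots,x_{i-1}$, and put $a_i=\max(u_i,\tau)$. The spanned subtree grows by $u_i$ at step $i$, so $\sum a_i\le2w$. Define

$$\Phi_i=\int_T\log\max\Big(\tau,\ \min_{j\le i}d_T(x,x_j)\Big)\,dx.$$

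The integrand is nonincreasing in $i$ and lies between $\log\tau$ and $\log w$. Hence $\Phi_1-\Phi_m\le w\log k$. We claim that

$$r_i\le\tfrac12(\Phi_{i-1}-\Phi_i)+a_i\log(4+4r_i/a_i). \tag{7}$$

This is immediate if $r_i\le2a_i$. Otherwise $u_i<r_i$, so the point of the earlier subtree nearest to $x_i$ is not an earlier $x_j$. It therefore lies strictly inside the path between two earlier points. The paths from $x_i$ to these two points each have length at least $r_i$, and they share only their first $u_i$ units.

For $a_i<t<r_i/2$, consider the point at distance $t$ from $x_i$ on either path. Its distance to the inserted points drops from at least $r_i-t$ to at most $t$. Since $\int_0^{r/2}\log\frac{r-t}{t}\,dt=r$, we get

$$\tfrac12(\Phi_{i-1}-\Phi_i)\ge\int_{a_i}^{r_i/2}\log\frac{r_i-t}{t}\,dt\ge r_i-\int_0^{a_i}\log\frac{r_i}{t}\,dt=r_i-a_i\log\frac{\mathrm e\,r_i}{a_i}.$$

This proves (7).

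Let $\bar r=\sum r_i$ and $\bar a=\sum a_i$. Sum (7), apply Jensen's inequality, and use that $a\log(4+4\bar r/a)$ increases with $a$:

$$\bar r\le\frac w2\log k+\bar a\log\Big(4+\frac{4\bar r}{\bar a}\Big)\le\frac w2\log k+2w\log\Big(4+\frac{2\bar r}{w}\Big).$$

By the definition of $\beta_k$, we have $\bar r/w\le\beta_k$. ∎

**Proof of Lemma 3.**

List $O$ as $o_1,\dots,o_k$ with significances $s_1\ge\dots\ge s_k$. Choose $x_i\in P$ with $S(o_i|x_i)\le\Delta$, and put $\sigma_i=(s_i-\Delta)_+$. By (1), $s_iD(o_i,x_i)\le\Delta$ and $S(x_i)\ge\sigma_i$. For $j<i$,

$$S(o_i|o_j)=s_iD(o_i,o_j)\le2\Delta+s_iD(x_i,x_j)\le3\Delta+\sigma_iD(x_i,x_j).$$

Put $\delta_1=1$ and $\delta_i=\min_{j<i}D(x_i,x_j)$ for $i\ge2$. By (2),

$$G(O)\le3k\Delta+\sum_i\sigma_i\delta_i=3k\Delta+\int_0^{\sigma_1}\sum_{i:\,\sigma_i>h}\delta_i\,dh.$$

The indices with $\sigma_i>h$ form a prefix, and their $x_i$ lie in $P_h$. By Lemma 2, the integrand is at most $1+\beta_k\,\mathrm{st}(P_h)$. Since $\beta_k\ge1$ and $\sigma_1\le S(x_1)$, the integral is at most $\beta_kH(P)$. ∎

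**Proof of Theorem 2.**

Let $P$ be the output. By (2) and (3), $G(P)\ge s^*+(k-1)d\ge\max(s^*,kd)$. Apply Lemma 3 to an optimal set, with $\Delta=3d+5s^*/B$. Together with Lemma 1, this gives

$$OPT\le\beta_kG(P)+9kd+15ks^*/B\le(\beta_k+24)G(P).$$

For the lower bound, place one high and one low pattern at each site of Example 2. Since $\eta\ge2/B$, the positive threshold $1/B$ already selects $k$ patterns.

No pass selects a low pattern $q$. Indeed, $q$ cannot be selected while the high pattern $q'$ at its site remains. If $q'$ is selected, then $q$ is discarded because $S(q|q')=0$. If $q'$ is discarded by $p$, then $q$ is discarded no later, because $S(q|p)\le S(q'|p)$.

By (5) and (6), the ratio is at least

$$\frac{(\lambda-3)L}{2(\lambda+1)}=\tfrac12\log k-\log\log k-O(1).\qquad∎$$

**Proof of Theorem 3.**

*Consistent rules.* Use the instance from the preceding proof. Every reported low pattern is accompanied by the high pattern at its site, and can be attached to it at cost 0. The output therefore has value at most $1+\lambda$, and (6) gives the bound.

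*Monotone rules.* Place $k^2$ patterns at each site of Example 2. Independently make each pattern low with probability $1/k$, and high otherwise. With probability at least $1-k\mathrm e^{-k}$, every site has a low pattern, and then (6) applies.

Fix a pattern $p$ and the significances of all other patterns. By monotonicity, $p$ is at least as likely to be reported when high as when low. Hence

$$\Pr[p\text{ is reported and low}]\le\tfrac1k\Pr[p\text{ is reported}].$$

Averaging over the other significances and summing over $p$ shows that the expected number of reported low patterns is at most 1. By (2), adding a pattern raises $G$ by at most its significance. So (5) bounds the expected value of the output by $\lambda+2$. A ratio that holds on every instance also holds between the expectations, so it is at least

$$(1-k\mathrm e^{-k})\frac{(\lambda-3)L}{2(\lambda+2)}=\tfrac12\log k-\log\log k-O(1).$$

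*The matching rule.* Report a $k$-set maximizing $H$. Break ties by larger total significance, and then by a fixed order on $k$-sets. By (4), the ratio is at most $\beta_k$.

Raising $S(p)$ lowers neither criterion for sets containing $p$, and changes neither for the other sets. So the rule is monotone. Replacing a reported pattern by an unreported, more significant one at distance 0 does not lower $H$, and raises the total significance. So the rule is consistent. ∎

**Proof of Lemma 4.**

We use Zuckerman's linear-degree extractors [14]. For all fixed $\alpha,\delta,\zeta\in(0,1)$ and all large $b$, there is a polynomial-time computable map

$$\mathrm{Ext}:\{0,1\}^b\times[t]\to\{0,1\}^{b'},\qquad b'\ge(1-\alpha)\delta b,\quad t=O(b),$$

with the following property. If $x$ is uniform on a set of at least $2^{\delta b}$ strings and $i$ is independently uniform on $[t]$, then $\mathrm{Ext}(x,i)$ is within variation distance $\zeta$ of uniform.

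Take $\alpha=1/2$, $\delta=2/A$, $\zeta=1/4$ and $b=A\log N$, where $N$ is a power of two specified below. Truncate the output to $\log N$ bits. The property then holds for all sets of at least $N^2$ strings, and $t\le c\log N$ for a constant $c$ depending only on $A$.

Fix a rational $\gamma\in(0,1/8]$ such that the binary entropy of $2\gamma$ is at most $1/c$. Then at most $N$ sets $J\subseteq[t]$ have $|J|\le2\gamma t$. Put $C=8/\gamma$.

*A basic family.* Let $q$ be the least power of two with $q\ge n/\gamma$, and let $N=q^2$. Identify $[n]$ with a subset of $\mathbb F_q$, and the outputs of Ext with $Y=\mathbb F_q^2$. Choose $I\subseteq\mathbb F_q$ of size $\lfloor\gamma q/\kappa\rfloor$. Its density $\theta$ lies in $[\gamma/(2\kappa),\gamma/\kappa]$. For $y=(y_1,y_2)\in Y$, let

$$W_y=\{v\in[n]:y_1v+y_2\in I\}.$$

For uniform $y$, the events $v\in W_y$ are pairwise independent and have probability $\theta$. If $|U|\le\kappa$, then $W_y$ meets $U$ with probability at most $\gamma$. If $|U|\ge C\kappa$, then by Chebyshev's inequality $W_y$ misses $U$ with probability at most $1/(\theta|U|)\le1/4$.

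*The list.* For each $x\in\{0,1\}^b$, each $y\in Y$ and each $J\subseteq[t]$ with $|J|\le2\gamma t$, include

$$Z_{x,y,J}=\bigcup_{i\in[t]\setminus J}W_{y+\mathrm{Ext}(x,i)}.$$

The list has at most $N^{A+2}$ members, and $N=O(n^2)$.

Suppose $|U|\le\kappa$. For uniform $(x,y)$, each $y+\mathrm{Ext}(x,i)$ is uniform. By Markov's inequality, for at least half of the $N^{A+1}$ pairs $(x,y)$, at most $2\gamma t$ of the sets $W_{y+\mathrm{Ext}(x,i)}$ meet $U$. Taking $J$ to be their indices proves part 1.

Suppose $|U|\ge C\kappa$, and let $Y'=\{y:W_y\cap U=\emptyset\}$, which has density at most $1/4$. Fix $y$, and let $X$ be the set of $x$ such that $Z_{x,y,J}$ misses $U$ for some $J$. For each $x\in X$, at least three quarters of the indices $i$ satisfy $\mathrm{Ext}(x,i)\in Y'-y$. If $|X|\ge N^2$, the extractor property would bound the average fraction by $1/4+1/4$. Hence $|X|<N^2$. There are $N$ choices of $y$ and at most $N$ choices of $J$, which proves part 2. ∎

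**Proof of Theorem 4.**

Choose $A\ge4$ with $\epsilon(A+2)\ge6$. Consider a graph $([n],E)$ and an integer $\kappa\le n$. We may assume that $n$ is large, $\kappa\ge2$ and $E\ne\emptyset$. Take $C$, $N$ and $Z_1,\dots,Z_m$ from Lemma 4. Let $E_i$ be the set of edges with no endpoint in $Z_i$.

*The instance.* Let $\Omega$ be a vector space over $\mathbb F_2$ with $m<|\Omega|\le2m$. Choose $m$ distinct nonzero linear forms on it, and let $\Omega_i$ be the set where the $i$-th form equals 1. Then $|\Omega_i|=|\Omega|/2$, and $|\Omega_i\setminus\Omega_{i'}|=|\Omega|/4$ for $i\ne i'$.

The transactions are the elements of $(E\cup\{*\})\times\Omega$, where $*$ is a new symbol. There is a pattern $a_i$ for each $i\in[m]$ and a pattern $b_e$ for each $e\in E$, with

$$TS(a_i)=(E_i\cup\{*\})\times\Omega_i,\qquad TS(b_e)=\big((E\setminus\{e\})\cup\{*\}\big)\times\Omega.$$

The instance has polynomial size. Measure significance in units of $|\Omega|$. For $i\ne i'$ and $e\ne e'$,

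$$S(b_e)=|E|,\quad S(b_e|b_{e'})=1,\quad S(a_i|a_{i'})\ge\tfrac14,\quad S(a_i|b_e)=\begin{cases}1/2&\text{if }e\cap Z_i=\emptyset,\\0&\text{otherwise.}\end{cases}$$

Run the assumed algorithm with $k=m+j$ for each $j=1,\dots,|E|$. We analyze the run in which $j$ is the largest number of edges spanned by $\kappa$ vertices.

*The optimum is large.* Let $U$ be a set of $\kappa$ vertices spanning $j$ edges. Take the patterns of these edges together with all the $a_i$, and use an edge pattern as the root. Each $a_i$ with $Z_i\cap U=\emptyset$ contributes at least $1/4$ to (2), whatever its parent is. So $OPT\ge N^{A+1}/8$.

Since $k\le2N^{A+2}$, we have $k^{1-\epsilon}\le2N^{A-4}$. The output $P$ therefore satisfies

$$G(P)\ge N^5/16>N^4. \tag{8}$$

*The output yields a dense subgraph.* As $|P|=m+j$, the set $P$ contains at least $j$ edge patterns. Let $U'$ be the set of endpoints of their edges.

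Use one edge pattern of $P$ as the root and attach the others to it. This costs at most $2|E|\le N$, including the root. Each $a_i\in P$ with $Z_i\cap U'\ne\emptyset$ can be attached to an edge pattern at cost 0. Attach the remaining $a_i\in P$ to the root, at cost $1/2$ each.

If $|U'|\ge C\kappa$, Lemma 4 would give $G(P)\le N+N^4/2$, contradicting (8). Thus $U'$ has fewer than $C\kappa$ vertices and spans at least $j$ edges.

If $|U'|\le\kappa$, pad it to $\kappa$ vertices. Otherwise, repeatedly delete a vertex of minimum degree in the induced subgraph. A deletion from $u$ vertices keeps at least a fraction $(u-2)/u$ of the edges. The last $\kappa$ vertices therefore span at least

$$j\cdot\frac{\kappa(\kappa-1)}{|U'|(|U'|-1)}\ge\frac{j}{2C^2}$$

edges. Applying this procedure to every run and returning the best set gives a $2C^2$-approximation. ∎
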